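# A Short Proof of the Global Optimum Convergence of Momentum-based Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Zhang and Lavaei showed that momentum-based policy gradient (PG), with a log barrier and a constant batch size, finds an $\epsilon$-optimal soft-max policy from $\tilde O(\epsilon^{-4.5})$ trajectories. We give a short, self-contained proof for the same algorithm, parameters and assumptions. One scalar inequality, applied to likelihood ratios, replaces both the Hessian bound for the value function and the second-order expansion of the Rényi divergence. A factorization of the barrier gradient then reduces global optimality to checking a sign. The resulting iteration bound has one term instead of two. The argument also yields their $\tilde O(\epsilon^{-3})$ bound for Fisher-non-degenerate policies.

## 1 Introduction

Policy gradient methods improve a policy using gradients estimated from sampled trajectories (Williams, 1992). Huang et al. (2020) reduced the variance of these estimates by combining the STORM momentum of Cutkosky and Orabona (2019) with importance sampling. Ding et al. (2022) proved two global guarantees for this method: their Theorem 4.4 for soft-max policies and their Theorem 4.9 for Fisher-non-degenerate policies.

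Naskar et al. (2026) recently observed that the hypotheses of the second theorem already force its conclusion at every parameter. The soft-max theorem is therefore the one that requires an analysis of the algorithm, and it is our main subject.

The original proof of that theorem can be shortened by using a single potential, as in the STORM analysis of Jiang et al. (2026). This gives the simplest proof we can assemble from the literature. It still rests on separate results about value functions, importance weights and the log barrier. Table 1 shows what replaces them here.

| Step | Earlier argument | This paper |
|---|---|---|
| Progress in one update | Compute and bound the Hessian of the value function (Yuan et al., 2022) | Left half of (1) |
| Unbiasedness of the estimator | Separate score-function calculation (Baxter and Bartlett, 2001) | By-product of the previous step |
| Importance weights | Expand the exponentiated Rényi divergence and bound its Hessian (Xu et al., 2019) | Square (1) |
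| Small gradient implies near-optimality | Bound action probabilities from below, then solve for the advantage (Agarwal et al., 2021) | Sign of one factor |

*Table 1: The reinforcement learning ingredients of the soft-max theorem.*

Our contributions are as follows.

- We obtain the ascent inequality, unbiasedness and the control of importance weights from
$$\log x\le x-1\le x\log x\qquad(x>0).\tag{1}$$
Neither the value function nor a divergence is differentiated twice.
- We prove the barrier optimality condition without a lower bound on action probabilities, and with better constants.
- We recover both theorems of Ding et al. without the additional terms in their iteration bounds.

The potential argument that joins these pieces is standard, and we claim no novelty for it. Appendix A credits earlier ideas, Appendix B fixes the order notation, and Appendices C–E contain the complete proofs.

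## 2 Preliminaries

### 2.1 Reinforcement learning

Consider a Markov decision process with finite state and action sets $\mathcal S$ and $\mathcal A$, rewards $r(s,a)\in[0,1]$, and discount factor $\gamma\in(0,1)$. Write $r_h=r(s_h,a_h)$. For a policy $\pi$, let $V^\pi(s)$ and $Q^\pi(s,a)$ be the expectations of $\sum_{h\ge0}\gamma^hr_h$ starting from $s$ and from $(s,a)$. The advantage $A^\pi=Q^\pi-V^\pi$ satisfies $\sum_a\pi(a|s)A^\pi(s,a)=0$.

The value under an initial distribution $\rho$ is $J_\rho(\pi)=\mathbb E_{s\sim\rho}V^\pi(s)\in[0,\frac1{1-\gamma}]$. Its truncation $J^H_\rho$ counts only the rewards with $h<H$. We fix a comparison policy $\pi^*$, for instance an optimal one.

### 2.2 Visitation distributions

Define
$$d^\pi_\rho(s)=(1-\gamma)\sum_{h\ge0}\gamma^h\,\mathbb P(s_h=s\mid\rho,\pi),\qquad v^\pi_\rho(s,a)=d^\pi_\rho(s)\pi(a|s).$$
The term $h=0$ gives $d^\pi_\rho\ge(1-\gamma)\rho$. The performance difference identity (Kakade and Langford, 2002) states that
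$$(1-\gamma)\big(J_\rho(\pi')-J_\rho(\pi)\big)=\sum_sd^{\pi'}_\rho(s)\sum_a\pi'(a|s)A^\pi(s,a).\tag{2}$$
It follows by taking the expectation under $\pi'$ of the telescoping sum $\sum_h\gamma^h\big(r_h+\gamma V^\pi(s_{h+1})-V^\pi(s_h)\big)$.

### 2.3 Policy parameterization

Policies $\pi_\theta$ are strictly positive and indexed by $\theta\in\mathbb R^d$. We write $J_\rho(\theta)=J_\rho(\pi_\theta)$.

**Soft-max policies** are given by $\pi_\theta(a|s)\propto\exp(\theta_{s,a})$.

**Fisher-non-degenerate policies** satisfy $F_\rho(\theta)\succeq\mu_FI$ for a constant $\mu_F>0$, where
$$F_\rho(\theta)=\mathbb E_{v_\rho^{\pi_\theta}}\big[\nabla\log\pi_\theta(a|s)\,\nabla\log\pi_\theta(a|s)^\top\big].$$

## 3 Trajectory-based gradient estimation

**Assumption 3.1.** For all $\theta,s,a$, we have $\|\nabla\log\pi_\theta(a|s)\|\le M_g$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le M_h$.

Soft-max policies satisfy this with $M_g=2$ and $M_h=1$. Indeed, in the block of the state $s$, the gradient is $\mathbf 1_a-\pi_\theta(\cdot|s)$ and the Hessian is minus the covariance matrix of a random unit vector.

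Let $\mathbb E_\theta$ denote expectation over a trajectory $\tau$ of length $H$, drawn under $\pi_\theta$ from an initial distribution $\mu$. The GPOMDP estimator is
$$g(\tau|\theta)=\nabla_\theta\ell(\tau|\theta),\qquad \ell(\tau|\theta)=\sum_{h<H}\gamma^hr_h\sum_{j\le h}\log\pi_\theta(a_j|s_j).\tag{3}$$
Put $G=M_g/(1-\gamma)^2$ and $L_g=M_h/(1-\gamma)^2$. Since $\sum_{h\ge0}(h+1)\gamma^h=(1-\gamma)^{-2}$,
$$\|g(\tau|\theta)\|\le G,\qquad\|g(\tau|\theta')-g(\tau|\theta)\|\le L_g\|\theta'-\theta\|.\tag{4}$$
Constant baselines do not change the mean of $g$. Our results therefore also cover any baseline for which (4) holds, as it is taken to do in Ding et al.

The importance weight is
$$w(\tau|\theta',\theta)=\prod_{h<H}\frac{\pi_{\theta'}(a_h|s_h)}{\pi_\theta(a_h|s_h)}.$$
For $W\ge0$, we keep the constants of Ding et al.:
$$C_w^2=H(2HM_g^2+M_h)(W+1),\qquad b^2=L_g^2+G^2C_w^2.$$

**Proposition 3.2.** *Under Assumption 3.1, the following hold for all $\theta,\theta'$.*

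*(a) $\mathbb E_\theta\, g(\tau|\theta)=\nabla J^H_\mu(\theta)$, and*
$$J^H_\mu(\theta')\ge J^H_\mu(\theta)+\langle\nabla J^H_\mu(\theta),\theta'-\theta\rangle-\tfrac{L_g}2\|\theta'-\theta\|^2.$$

*(b) If $w=w(\tau|\theta',\theta)$ has variance at most $W$ under $\mathbb E_\theta$, then*
$$\mathbb E_\theta\|g(\tau|\theta)-w\,g(\tau|\theta')\|^2\le2b^2\|\theta'-\theta\|^2.$$

*(c) $\|\nabla J_\mu(\theta)-\nabla J_\mu^H(\theta)\|\le4G\gamma^{H/2}$.*

An ascent method needs only a lower bound on its objective. Because rewards are nonnegative, (1) supplies one by replacing each likelihood ratio with its logarithm. The proof is in Appendix C.1.

### 3.1 The momentum-based method

Define the log barrier and the truncated objective by
$$R(\theta)=\frac1{|\mathcal S||\mathcal A|}\sum_{s,a}\log\big(|\mathcal A|\,\pi_\theta(a|s)\big),\qquad f=J^H_\mu+\lambda R.$$
By (1), $R\le0$. Hence $f\le\frac1{1-\gamma}$ for $\lambda\ge0$.

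**Algorithm 1 (STORM-PG).** The inputs are $\theta_1,\mu,\lambda,H,T$, a batch size $B\ge1$, and $k,c,m>0$. For $t=1,2,\dots$:

1. Draw $B$ independent trajectories $\tau_i$ of length $H$ under $\pi_{\theta_t}$, starting from $\mu$.
2. If $t=1$, set $u_1=\frac1B\sum_ig(\tau_i|\theta_1)$. Otherwise set
$$u_t=(1-\beta_t)u_{t-1}+\frac1B\sum_{i=1}^B\Big[g(\tau_i|\theta_t)-(1-\beta_t)\,w(\tau_i|\theta_{t-1},\theta_t)\,g(\tau_i|\theta_{t-1})\Big].\tag{5}$$
3. Set $\eta_t=k(m+t)^{-1/3}$, $\ \beta_{t+1}=c\eta_t^2$, and $\theta_{t+1}=\theta_t+\eta_t\big(u_t+\lambda\nabla R(\theta_t)\big)$.

The output is drawn uniformly from $\theta_1,\dots,\theta_T$.

For an arbitrary $k>0$, we use the parameters
$$L_\lambda=\frac{2M_g^2}{(1-\gamma)^3}+L_g+\lambda M_h,\qquad c=\frac1{3k^3L_\lambda}+96b^2,\qquad m=\max\Big\{2,\,(2L_\lambda k)^3,\,\Big(\frac{ck}{2L_\lambda}\Big)^3\Big\}.\tag{6}$$
For soft-max policies this is STORM-PG-S of Ding et al. For $\lambda=0$ and $\mu=\rho$ it is their STORM-PG-F. In both cases (6) is their parameter choice. We also keep their assumption on the weights.

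**Assumption 3.3.** For every pair of consecutive iterates, $w(\tau|\theta_t,\theta_{t+1})$ has variance at most $W$ under $\mathbb E_{\theta_{t+1}}$.

**Lemma 3.4.** *Let Assumptions 3.1 and 3.3 hold and let $\lambda\in[0,1]$. For every $T\ge1$, Algorithm 1 with the parameters (6) satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2\le\frac{\Gamma_T}{T^{2/3}},\tag{7}$$
*where*
$$\Gamma_T=\frac2{\eta_1}\Big(\frac1{1-\gamma}+\lambda|R(\theta_1)|\Big)+\frac{G^2}{c\eta_1^2}+4ck^2G^2(1+\log T)=O\Big(\frac{H^2(1+W)(1+\log T)}{(1-\gamma)^8}\Big).\tag{8}$$

The proof, in Appendix C.2, adds the ascent inequality to a multiple of the error recursion, chosen so that the estimation error cancels.

## 4 Global convergence

### 4.1 Soft-max policies with a log barrier

#### 4.1.1 Preliminary tools

Let $D=\|d_\rho^{\pi^*}/\mu\|_\infty\in[1,\infty)$ be the distribution mismatch coefficient, and put $\delta=\lambda/(|\mathcal S||\mathcal A|)$.

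**Lemma 4.1.** *For soft-max policies, if every partial derivative of $J_\mu+\lambda R$ at $\theta$ is at most $\delta$, then*
$$J_\rho(\pi^*)-J_\rho(\theta)\le\frac{\lambda D}{1-\gamma}.$$

Once $\delta$ is subtracted from a partial derivative, the action probability factors out, and its size no longer matters. See Appendix D.1.

#### 4.1.2 Theoretical results

**Theorem 4.2.** *Consider soft-max policies under Assumption 3.3, and let $0<\epsilon\le\frac1{1-\gamma}$. Run Algorithm 1 with the parameters (6), any $B\ge1$, and*
$$\lambda=\frac{\epsilon(1-\gamma)}{4D},\qquad H\ge2\log_\gamma\frac{\epsilon(1-\gamma)^3}{64D|\mathcal S||\mathcal A|}.$$
*Then, for every $T\ge1$,*
$$J_\rho(\pi^*)-\frac1T\sum_{t=1}^T\mathbb E J_\rho(\theta_t)\le\frac\epsilon4+\frac{64D^2|\mathcal S|^2|\mathcal A|^2}{\epsilon^2(1-\gamma)^3}\cdot\frac{\Gamma_T}{T^{2/3}}.\tag{9}$$
*In particular, with $c_\infty=D^2|\mathcal S|^2|\mathcal A|^2(1+W)$, the left side is at most $\epsilon$ for all $T\ge T_0$, where*
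$$T_0=\tilde O\Big(\frac{H^3\,c_\infty^{3/2}}{\epsilon^{9/2}(1-\gamma)^{33/2}}\Big).$$
*With $B=1$ and the smallest admissible $H$, the algorithm uses $\tilde O(\epsilon^{-4.5})$ samples.*

The proof is in Appendix D.2. For $\epsilon>\frac1{1-\gamma}$, every policy is $\epsilon$-optimal.

**Remark 4.3.** This contains Theorem 4.4 of Ding et al. and removes its second term, $c_\infty W\epsilon^{-3}(1-\gamma)^{-12}$. They treat the horizon $H=O\big(\log_\gamma\frac{\epsilon(1-\gamma)}{D|\mathcal S||\mathcal A|}\big)$ as a logarithmic factor. Their leading term carries the same power of $H$ through the constant $c$, and we have only made it visible. If one prefers not to count $H$ as logarithmic when $\gamma\to1$, the choice $k=1-\gamma$ replaces $H$ in $T_0$ by $(1-\gamma)H$, which is logarithmic in all parameters (Appendix C.2).

### 4.2 Fisher-non-degenerate policies

#### 4.2.1 Preliminary tools

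In this setting, Ding et al. assume that every $\theta\in\mathbb R^d$ satisfies
$$F_\rho(\theta)\succeq\mu_FI,\qquad\mathbb E_{v_\rho^{\pi^*}}\Big[\big(A^{\pi_\theta}(s,a)-(1-\gamma)\,u_\theta^{*\top}\nabla\log\pi_\theta(a|s)\big)^2\Big]\le\epsilon_{\rm bias},\tag{10}$$
where $u^*_\theta=F_\rho(\theta)^{-1}\nabla J_\rho(\theta)$. We also allow (10) to hold only at the parameters that the algorithm visits.

#### 4.2.2 Theoretical results

**Theorem 4.4.** *Let Assumption 3.1 hold.*

*(a) Run Algorithm 1 with $\lambda=0$, $\mu=\rho$, the parameters (6), any $B\ge1$, and $H\ge2\log_\gamma\frac{\epsilon\mu_F}{8M_gG}$. Suppose that Assumption 3.3 holds and that every iterate satisfies (10). Then*
$$J_\rho(\pi^*)-\frac1T\sum_{t=1}^T\mathbb EJ_\rho(\theta_t)\le\frac{\sqrt{\epsilon_{\rm bias}}}{1-\gamma}+\epsilon\qquad\text{for all }\ T\ge T_0=\tilde O\Big(\frac{H^3(1+W)^{3/2}}{\epsilon^3\mu_F^3(1-\gamma)^{12}}\Big).$$

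*(b) (Naskar et al., 2026.) If (10) holds on all of $\mathbb R^d$, then $J_\rho(\pi^*)-J_\rho(\theta)\le\sqrt{\epsilon_{\rm bias}}/(1-\gamma)$ for every $\theta$.*

The proof is in Appendix E.

**Remark 4.5.** Either part implies Theorem 4.9 of Ding et al. Part (b) is the shorter route, and its idea belongs to Naskar et al. Our only change there is to minimize a penalized function instead of invoking Ekeland's principle. Their argument does not apply under the weaker hypothesis of part (a).

## 5 Conclusion

The global convergence of momentum-based PG follows from inequality (1), one telescoping sum and one sign check. The variance bound on the importance weights is used in a single place, Proposition 3.2(b). We do not know whether it can be removed for the unmodified algorithm.

---

# Supplementary Materials

## A Related work

**Momentum.** Potentials that combine the objective with the squared estimation error go back to Cutkosky and Orabona (2019). They were used for PG by Huang et al. (2020) and Ding et al. (2022). Appendix C.2 is closest to Lemmas 9 and 10 of Jiang et al. (2026). That analysis uses a constant step size and assumes smoothness and mean-square smoothness. In reinforcement learning, such regularity has to be proved.

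**Likelihood ratios.** Bounding a nonnegative return from below by a weighted log-likelihood is the idea behind expectation-maximization policy search (Dayan and Hinton, 1997; Le Roux, 2016). We use it in place of smoothness.

The pathwise bound on $\log w$ appears in Zhang et al. (2021b). Barakat et al. (2023) use it to verify the hypothesis of the variance lemma of Xu et al. (2019, Lemma 6.1). Combined with (1), it proves that lemma outright. The usual Taylor expansion invokes the variance bound at a parameter between the two iterates, whereas our proof needs it only for the pair in Assumption 3.3.

**Global convergence.** Lemma 4.1 sharpens the log-barrier theorem of Agarwal et al. (2021) and starts from the same gradient formula. They require a gradient norm of at most $\delta/2$ and obtain the gap $2\lambda D/(1-\gamma)$. Inequality (14) below is a pointwise form of the count of bad iterates in Zhang et al. (2021a) and Ding et al. (2022). Inequality (15) is Lemma 4.7 of Ding et al., whose short proof we include. The later guarantees of Fatkhullin et al. (2023) and Cesani et al. (2026) concern different updates or sampling schemes.

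## B Notation

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. As in Ding et al., constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $k$, $M_g$, $M_h$ and the initialization. The initialization enters only through $|R(\theta_1)|$, which is zero for the uniform policy.

The notation $\tilde O$ also hides logarithms. They arise because $X(1+\log T)\le T^{2/3}$ holds for all $T$ above a threshold of order $(X\log(X+2))^{3/2}$. Each iterate takes finitely many values, so all expectations are finite.

## C Supporting results

### C.1 Proof of Proposition 3.2

Write $\Delta=\theta'-\theta$.

**(a)** Let $w_h=\prod_{j\le h}\pi_{\theta'}(a_j|s_j)/\pi_\theta(a_j|s_j)$, so that $\mathbb E_{\theta'}r_h=\mathbb E_\theta[w_hr_h]$. Using $r_h\ge0$ with (1), and then (3) and (4),
$$\begin{aligned}
J_\mu^H(\theta')-J_\mu^H(\theta)&=\mathbb E_\theta\sum_{h<H}\gamma^hr_h(w_h-1)\ \ge\ \mathbb E_\theta\sum_{h<H}\gamma^hr_h\log w_h\\
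&=\mathbb E_\theta\big[\ell(\tau|\theta')-\ell(\tau|\theta)\big]\ \ge\ \langle\mathbb E_\theta\, g(\tau|\theta),\Delta\rangle-\tfrac{L_g}2\|\Delta\|^2.
\end{aligned}$$
The two ends are differentiable in $\theta'$ and agree at $\theta'=\theta$. Their difference is minimized there, so their gradients agree. Thus $\nabla J^H_\mu(\theta)=\mathbb E_\theta\, g(\tau|\theta)$, which proves both claims.

**(b)** Assumption 3.1 gives $|\log w|\le HM_g\|\Delta\|$. By (1), $w-1$ lies between $\log w$ and $w\log w$. Since $\mathbb E_\theta w=1$, we have $\mathbb E_\theta w^2\le1+W$, and so
$$\mathbb E_\theta(w-1)^2\le\mathbb E_\theta\big[(1+w^2)\log^2w\big]\le(2+W)H^2M_g^2\|\Delta\|^2\le C_w^2\|\Delta\|^2.$$
By (4), $\|g(\tau|\theta)-w\,g(\tau|\theta')\|^2\le2L_g^2\|\Delta\|^2+2G^2(w-1)^2$. Taking expectations proves (b).

**(c)** By (a) and (3), $\|\nabla J_\mu^{h+1}-\nabla J_\mu^h\|\le M_g(h+1)\gamma^h$ everywhere. The gradients therefore converge uniformly, their limit is $\nabla J_\mu$, and
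$$\|\nabla J_\mu-\nabla J^H_\mu\|\le M_g\gamma^{H/2}\sum_{h\ge0}(h+1)\gamma^{h/2}=\frac{M_g\gamma^{H/2}}{(1-\sqrt\gamma)^2}\le4G\gamma^{H/2}.\qquad\square$$

### C.2 Proof of Lemma 3.4

Fix $t$ and write $\eta=\eta_t$ and $\beta=\beta_{t+1}=c\eta^2$. By (6), $\eta\le1/(2L_\lambda)$ and $\eta\le2L_\lambda/c$, so $\beta\le1$. Since $1/(3k^3)\le cL_\lambda$, we also have
$$\eta_t/\eta_{t+1}=(1+\eta^3/k^3)^{1/3}\le1+cL_\lambda\eta^3\le1+\beta.\tag{11}$$
Let $e_t=u_t-\nabla J^H_\mu(\theta_t)$ and $y_t=\nabla f(\theta_t)+e_t$, so that $\theta_{t+1}=\theta_t+\eta y_t$.

*Ascent.* The gradient of $R$ is $M_h$-Lipschitz. Hence $f$ satisfies the inequality of Proposition 3.2(a) with the constant $L_g+\lambda M_h\le1/(2\eta)$. This gives
$$2\big(f(\theta_{t+1})-f(\theta_t)\big)\ge2\eta\langle\nabla f(\theta_t),y_t\rangle-\tfrac\eta2\|y_t\|^2=\eta\|\nabla f(\theta_t)\|^2-\eta\|e_t\|^2+\tfrac\eta2\|y_t\|^2.\tag{12}$$

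*Estimation error.* Let $\mathbb E_t$ condition on the first $t$ batches, which determine $\theta_{t+1}$. At time $t+1$, the summands in (5) are conditionally independent copies of
$$Z=\beta\, g(\tau|\theta_{t+1})+(1-\beta)\big[g(\tau|\theta_{t+1})-w(\tau|\theta_t,\theta_{t+1})\,g(\tau|\theta_t)\big].$$
Their mean is $\nabla J^H_\mu(\theta_{t+1})-(1-\beta)\nabla J_\mu^H(\theta_t)$. So $e_{t+1}$ equals $(1-\beta)e_t$ plus an average of centered copies of $Z$. By (4) and Proposition 3.2(b),
$$\mathbb E_t\|e_{t+1}\|^2\le(1-\beta)^2\|e_t\|^2+\mathbb E_t\|Z\|^2\le(1-\beta)^2\|e_t\|^2+2\beta^2G^2+4b^2\eta^2\|y_t\|^2.$$
Divide by $c\eta_{t+1}$ and apply (11). Since $(1+\beta)(1-\beta)^2\le1-\beta$, $\ 1+\beta\le2$ and $c\ge96b^2$,
$$\frac{\mathbb E_t\|e_{t+1}\|^2}{c\eta_{t+1}}\le\frac{\|e_t\|^2}{c\eta_t}-\eta\|e_t\|^2+\tfrac\eta{12}\|y_t\|^2+4cG^2\eta^3.\tag{13}$$

*Telescoping.* By (12) and (13), the nonnegative quantity
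$$\Phi_t=2\Big(\frac1{1-\gamma}-f(\theta_t)\Big)+\frac{\|e_t\|^2}{c\eta_t}$$
satisfies $\mathbb E_t\Phi_{t+1}\le\Phi_t-\eta_t\|\nabla f(\theta_t)\|^2+4cG^2\eta_t^3$. Summing over $t$ and using $\eta_t\ge\eta_T$,
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2\le\frac{\mathbb E\Phi_1}{T\eta_T}+\frac{4cG^2}{T\eta_T}\sum_{t=1}^T\eta_t^3.$$
The sequence $t\eta_t^3=k^3t/(m+t)$ is increasing and at most $k^3$. Therefore
$$T\eta_T\ge\eta_1T^{2/3},\qquad\frac1{T\eta_T}\sum_{t=1}^T\eta_t^3\le\eta_T^2\sum_{t=1}^T\frac1t\le\frac{k^2(1+\log T)}{T^{2/3}}.$$
Together with $f(\theta_1)\ge\lambda R(\theta_1)$ and $\mathbb E\|e_1\|^2\le G^2$, this proves (7).

*Order of $\Gamma_T$.* By (6), $L_\lambda=\Theta((1-\gamma)^{-3})$ and $c=\Theta(H^2(1+W)(1-\gamma)^{-4})$. Hence
$$1/\eta_1\le2\max\{2^{1/3}/k,\ 2L_\lambda,\ c/(2L_\lambda)\}=O(c).$$
Every term of $\Gamma_T$ is thus $O(cG^2(1+\log T))$, which is (8). $\square$

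For the choice $k=1-\gamma$ in Remark 4.3, the orders of $L_\lambda$ and $c$ are unchanged and the last display is $O(kc)$, with constants independent of $k$. Every term of $\Gamma_T$ is then $O(k^2cG^2(1+\log T))$. This replaces $H$ by $(1-\gamma)H$ in (8).

## D Proofs of results in Section 4.1

### D.1 Proof of Lemma 4.1

Write $\pi=\pi_\theta$. Apply (2) with the initial distribution $\mu$ and $\pi'=\pi_{\theta'}$, and differentiate at $\theta'=\theta$. The inner sums vanish there, so only their derivatives contribute. This gives
$$\frac{\partial J_\mu}{\partial\theta_{s,a}}=\frac{d^\pi_\mu(s)\,\pi(a|s)\,A^\pi(s,a)}{1-\gamma}.$$
Also, $\lambda\,\partial R/\partial\theta_{s,a}=\delta-\lambda\pi(a|s)/|\mathcal S|$. Therefore
$$\frac{\partial(J_\mu+\lambda R)}{\partial\theta_{s,a}}-\delta=\pi(a|s)\left(\frac{d_\mu^\pi(s)A^\pi(s,a)}{1-\gamma}-\frac\lambda{|\mathcal S|}\right).$$
The left side is nonpositive by hypothesis, so the bracket is nonpositive. Let $\bar A(s)=\max_aA^\pi(s,a)\ge0$. Since $d_\mu^\pi\ge(1-\gamma)\mu$, we get $\mu(s)\bar A(s)\le\lambda/|\mathcal S|$. By (2),
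$$(1-\gamma)\big(J_\rho(\pi^*)-J_\rho(\theta)\big)\le\sum_sd_\rho^{\pi^*}(s)\bar A(s)\le D\sum_s\mu(s)\bar A(s)\le D\lambda.\qquad\square$$

### D.2 Proof of Theorem 4.2

We claim that every $\theta$ satisfies
$$J_\rho(\pi^*)-J_\rho(\theta)\le\frac\epsilon4+\frac{4\|\nabla f(\theta)\|^2}{(1-\gamma)\delta^2}.\tag{14}$$
If $\|\nabla f(\theta)\|>\delta/2$, the last term exceeds $\frac1{1-\gamma}$, so (14) holds. Suppose instead that $\|\nabla f(\theta)\|\le\delta/2$. The choice of $H$ gives $4G\gamma^{H/2}\le\delta/2$, so Proposition 3.2(c) yields $\|\nabla(J_\mu+\lambda R)(\theta)\|\le\delta$. Lemma 4.1 then bounds the gap by $\lambda D/(1-\gamma)=\epsilon/4$.

Since $\lambda\le1/4$, Lemma 3.4 applies. Averaging (14) over the iterates and using (7) gives (9). By (8), the last term of (9) is
$$O\Big(\frac{H^2c_\infty(1+\log T)}{\epsilon^2(1-\gamma)^{11}\,T^{2/3}}\Big),$$
which is at most $3\epsilon/4$ for $T\ge T_0$. $\square$

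## E Proofs of results in Section 4.2

Let $\theta$ satisfy (10). The residual in (10) has mean at most $\sqrt{\epsilon_{\rm bias}}$, and $\|u_\theta^*\|\le\|\nabla J_\rho(\theta)\|/\mu_F$. So (2) gives
$$J_\rho(\pi^*)-J_\rho(\theta)=\frac{\mathbb E_{v_\rho^{\pi^*}}A^{\pi_\theta}(s,a)}{1-\gamma}\le\frac{\sqrt{\epsilon_{\rm bias}}}{1-\gamma}+\frac{M_g}{\mu_F}\|\nabla J_\rho(\theta)\|.\tag{15}$$

**Proof of Theorem 4.4(a).** Here $f=J^H_\rho$. By Proposition 3.2(c), Jensen's inequality and (7),
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla J_\rho(\theta_t)\|\le4G\gamma^{H/2}+\frac{\sqrt{\Gamma_T}}{T^{1/3}}.$$
The first term is at most $\epsilon\mu_F/(2M_g)$ by the choice of $H$. By (8), so is the second when $T\ge T_0$. Averaging (15) over the iterates finishes the proof. $\square$

**Proof of Theorem 4.4(b).** Fix $\theta$ and $\alpha>0$, and let $x$ minimize the continuous coercive function $x\mapsto J_\rho(x)+\alpha\|x-\theta\|^2$. Comparing with its value at $\theta$ gives $J_\rho(x)\le J_\rho(\theta)$ and $\alpha\|x-\theta\|^2\le\frac1{1-\gamma}$. Its gradient vanishes at $x$, so
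$$\|\nabla J_\rho(x)\|=2\alpha\|x-\theta\|\le2\sqrt{\alpha/(1-\gamma)}.$$
Apply (15) at $x$, use $J_\rho(\theta)\ge J_\rho(x)$, and let $\alpha\to0$. $\square$
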